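# The Computational Price of Robust Non-Interference in Structured Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The postulate of non-interference demands that unrelated parts of a knowledge base do not influence each other. We call a semantics *robustly non-interfering* if it satisfies this postulate and is invariant under conservative extensions of the axioms. We prove tight complexity bounds for such semantics from postulates alone. For three-variable Datalog with constraints and defeasible rule schemas, grounded ASPIC+ without preferences is decidable in polynomial time. In contrast, skeptical acceptance is undecidable under every robustly non-interfering semantics that accepts an isolated default and, absent undercuts and preferences, withholds conclusions that have a consistent counterargument. In propositional logic, we classify the optimal complexity for every finite Boolean constraint language. For unrestricted formulas, every robustly non-interfering semantics with four basic properties of preferred semantics has $\Sigma_3^p$-hard credulous and $\Pi_4^p$-hard skeptical acceptance. Deductive ASPIC$^\ominus$ of Cramer and Friese attains both bounds on finite propositional systems. We also show that their grounded semantics violates non-interference, which settles a question they left open.

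## 1. Introduction

Structured argumentation derives conclusions from a knowledge base by building arguments and evaluating the attacks between them, usually with the semantics of Dung [2]. In ASPIC-style frameworks [3], arguments combine strict and defeasible rules. Five rationality postulates serve as the standard test for such frameworks: closure, direct consistency and indirect consistency [4], and non-interference and crash-resistance [5].

When the strict rules come from classical logic, non-interference is difficult to obtain, because two contradictory arguments combine into an argument against anything. Cramer and Friese [1] recently introduced Deductive ASPIC$^\ominus$, which satisfies all five postulates under a preferred semantics, with undercuts and without restricting rebuttal. Like several earlier proposals, it neutralizes inconsistent arguments. But finding a *consistent* counterargument is harder than finding a counterargument. Could a better designed formalism avoid this cost?

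We show that it cannot, provided that it is *conservative*: conclusions in the vocabulary of the defeasible rules depend only on what the axioms entail in that vocabulary. We call the combination of non-interference and conservativity *robust non-interference*. Our lower bounds treat a semantics as an arbitrary map from knowledge bases to conclusion sets. They concern *cautious* semantics, which meet two minimal conditions on skeptical reasoning, and *preferred-like* semantics, which share four properties with Dung's preferred semantics.

- On three-variable Datalog systems, skeptical acceptance is undecidable for every cautious, robustly non-interfering semantics. Non-interference alone and conservativity alone are each achievable in polynomial time.
- On propositional systems, we determine the optimal complexity of both kinds of semantics for every finite constraint language. Robust non-interference is free for 2-CNF and affine axioms. It costs one additional quantifier for Horn axioms and for unrestricted ones.
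- In the last two cases, Deductive ASPIC$^\ominus$ has optimal complexity among the preferred-like, robustly non-interfering semantics.

Section 2 discusses earlier work and Section 3 explains the main idea. Section 4 defines systems and postulates. Section 5 states the bounds and proves them, except for the upper bounds supplied by Deductive ASPIC$^\ominus$ in Section 6. Section 7 treats the grounded semantics of [1]. Sections 8 and 9 give open problems and conclude.

## 2. Related Work

Wu and Podlaszewski [6] obtain non-interference by deleting inconsistent arguments, and Grooters and Prakken [7] avoid explosion by weakening the logic. Heyninck and Straßer [8] introduce gen-rebuttals, which Cramer and Friese [1] combine with deductive support. Borg and Straßer [9] give general sufficient conditions for non-interference. D'Agostino and Modgil [10] obtain versions of the postulates for agents with bounded resources. This does not conflict with our results, since conservativity is not among their requirements.

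The complexity of particular formalisms is studied by Dimopoulos, Nebel and Toni [11] for assumption-based argumentation, by Lehtonen et al. [12] for ASPIC+, and by Creignou, Egly and Schmidt [13] for logic-based arguments over constraint languages. Describing extensions by sets of defeasible rules, as we do, is an established technique [12, 14].

Our encodings adapt those used for abduction [15, 16] and for Datalog containment [17]. Our three types of constraint languages parallel the classification of abduction by Creignou and Zanuttini [18]. Splitting a theory into independent parts goes back to Parikh [19], and Nebel [20] derives lower bounds from postulates for belief revision.

We know of no earlier lower bound that applies to all argumentation formalisms with a given non-interference property, and of no complexity analysis of Deductive ASPIC$^\ominus$.

## 3. Conceptual Motivation

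Consider the defeasible rules $\Rightarrow p$, $\Rightarrow q$ and $\Rightarrow\neg q$. Grounded ASPIC+ does not accept $p$, because the last two rules yield an argument for $\neg p$. There is a cheap repair: cut the system into parts that share no atoms and evaluate each part separately. This satisfies non-interference.

The repair is fragile. If we abbreviate $p\wedge q$ by a new atom $z$, the axiom $z\leftrightarrow p\wedge q$ joins the parts and $p$ is lost again. The axiom says nothing about $p$ and $q$, so it should have no effect on them. Conservativity expresses this requirement.

Now suppose that some axioms mention both a conclusion and a group of conflicting rules. If these axioms are conservative, the conclusion must survive. If they make a consistent counterargument possible, it must not. We construct axioms for which exactly one of these cases holds and for which it is hard to tell which. Any semantics with the required properties has to make this distinction, whatever its internal design.

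## 4. Argumentation Systems

### 4.1. Syntax

We use classical propositional logic, or first-order logic with infinitely many constants and without equality or other function symbols. The *symbols* $Sym(\cdot)$ of an expression are its propositional atoms or predicate symbols. Satisfiable sets of sentences with disjoint symbols are jointly satisfiable. In the first-order case, take the product of two models and interpret each predicate through the appropriate projection.

**Definition 1.** A *rule* has the form $\phi_1,\dots,\phi_m\Rightarrow\psi$, optionally followed by "unless $\varepsilon$". We call the $\phi_i$ its *antecedents*, $\psi$ its *head* and $\varepsilon$ its *exception*. A *system* $AS=(AX,R)$ consists of a finite satisfiable set of axioms and a set of rules. The set $R$ is finite or, in the first-order case, consists of all ground instances of finitely many schemas. For systems with disjoint symbols, $AS_1+AS_2$ is their union.

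In ASPIC notation, the exception of $r$ is $-n(r)$. Outside Section 6, all rules are equally preferred. Imposing the postulates only on such systems makes the lower bounds stronger.

**Definition 2.** For $X\subseteq R$, let $Th(X)$ be the set of consequences of $AX$ and the heads of $X$.

- $X$ is *consistent* if $Th(X)$ is satisfiable.
- $X$ is a *position* if each of its rules occurs in a finite sequence of rules from $X$ in which every antecedent follows from $AX$ and the earlier heads.
- $X$ *undercuts* $Y$ if $Th(X)$ contains the exception of a rule in $Y$.
- A position $D$ is *defensible* if it is consistent, does not undercut itself, and undercuts every position $X$ such that $X$ undercuts $D$ and $D\cup X$ is consistent.

Unions of positions are positions, so every set $U$ of rules contains a largest position $Pos(U)$.

We consider all propositional systems and two kinds of restricted systems. In the restricted ones, antecedents, heads and exceptions are literals.

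In a *Datalog system*, the axioms are universally closed Horn clauses, including facts and negative clauses. Predicates have arity at most two, and each axiom and schema has at most three variables.

For a finite set $\Gamma$ of Boolean relations, the axioms of a *$\Gamma$-system* are literals or applications of relations in $\Gamma$ to atoms. A relation is *definable* if it can be expressed from such formulas and equalities by conjunction and existential quantification. By Post's lattice (see [21]), every finite $\Gamma$ has one of three types.

- **Type I.** All relations in $\Gamma$ are affine, or all are preserved by a common near-unanimity operation. This includes 2-CNF.
- **Type II.** The definable relations are exactly the Horn relations or exactly the dual Horn relations.
- **Type III.** Every Boolean relation is definable.

For types I and II, satisfiability is in P [22, 23].

Two disjoint sets of symbols $V_1,V_2$ are *independent* if the following holds: whenever $\Phi_i$ is a set of sentences over $V_i$ that is satisfiable together with $AX$ ($i=1,2$), so is $\Phi_1\cup\Phi_2$.

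**Lemma 1.** Let $V_1,V_2$ be independent and $X=X_1\cup X_2$ with $Sym(X_i)\subseteq V_i$. Then $X$ is consistent iff both $X_i$ are. In that case, $Th(X)$ and $Th(X_i)$ contain the same sentences over $V_i$, and $X$ is a position iff both $X_i$ are.

*Proof.* The first claim is immediate. If $\phi$ is over $V_i$ and $\phi\notin Th(X_i)$, apply independence to the heads of $X_i$ together with $\neg\phi$, and the heads of the other part. This gives $\phi\notin Th(X)$. For the last claim, apply the second to the prefixes of the sequences in Definition 2. ∎

In $AS_1+AS_2$, the sets $V_i=Sym(AS_i)$ are independent. Moreover, the consequences of $X_i$ over $V_i$ are the same in $AS_i$ and in the union.

### 4.2. Semantics and Rationality Postulates

A *semantics* $\sigma$ on a class of systems assigns to each system a set of *extensions*, which are sets of sentences. A ground literal is *credulously accepted* if it lies in some extension and *skeptically accepted* if it lies in all. We write $\sigma(AS)|_V$ for the set of restrictions of the extensions to sentences over $V$. All postulates are required only within the class under consideration.

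**Definition 3.** A semantics is *robustly non-interfering* if it satisfies both of the following.

- *Non-interference:* $\sigma(AS_1+AS_2)|_{V}=\sigma(AS_1)|_{V}$ for $V=Sym(AS_1)$.
- *Conservativity:* if $AX$ and $AX'$ entail the same sentences over $V=Sym(R)$, then $\sigma(AX,R)|_V=\sigma(AX',R)|_V$.

Every semantics that we construct has at least one extension for each system, and all its extensions are of the form $Th(D)$ with $D$ consistent. This gives closure and both consistency postulates. It also gives crash-resistance, since adding a fresh atom as an axiom and adding its negation lead to different results.

A semantics that ignores all rules is robustly non-interfering, so lower bounds need some further assumption.

**Definition 4.** A semantics is *cautious* if:

- **(C1)** For a propositional literal $\ell$, the system $(\emptyset,\{\Rightarrow\ell\})$ skeptically accepts $\ell$.
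- **(C2)** Suppose that no rule has antecedents or an exception, and that $X$ is a finite consistent set of rules whose constants all occur in the axioms or schemas. If $Th(X)$ contains the complement of a literal $\ell$, then $\ell$ is not skeptically accepted.

Condition (C2) does not ask the semantics to consider individuals that the system never mentions. Neither condition involves undercuts or admissibility.

**Definition 5.** A semantics on propositional systems is *preferred-like* if:

- **(P1)** Every extension is $Th(D)$ for a defensible position $D$.
- **(P2)** If $R$ is consistent, then $Th(D)$ is contained in an extension for every defensible $D$.
- **(P3)** If $E$ is an extension and we add rules that each have an exception in $E$, then $E$ is contained in an extension of the new system.
- **(P4)** No extension properly contains another.

Condition (P1) is a weak form of admissibility. A counterargument that is consistent with the accepted conclusions cannot be rebutted, so it must be undercut. Condition (P2) concerns only systems without rebuttals, where it asks for Dung's admissible sets to be respected. Condition (P3) says that arguments which are already defeated do no harm.

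## 5. The Price of Robust Non-Interference

### 5.1. Main Results

**Theorem 1.** For every cautious, robustly non-interfering semantics on Datalog systems, skeptical acceptance is $\Pi^0_1$-hard, and hence undecidable. Some such semantics satisfies all five rationality postulates and has skeptical acceptance in $\Pi^0_1$.

**Theorem 2.** Consider the following table.

| Systems | Cautious, skeptical | Preferred-like, credulous | Preferred-like, skeptical |
|---|---|---|---|
| $\Gamma$ of type I | P | NP | $\Pi_2^p$ |
| $\Gamma$ of type II | coNP | $\Sigma_2^p$ | $\Pi_3^p$ |
| $\Gamma$ of type III, or all propositional systems | $\Pi_2^p$ | $\Sigma_3^p$ | $\Pi_4^p$ |

For each entry other than P, the problem is hard for that class under every robustly non-interfering semantics of the stated kind. For each entry, some such semantics satisfies all five rationality postulates and places the problem in that class.

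The cost comes from the combination of the two postulates.

**Theorem 3.** If either non-interference or conservativity is dropped, there are cautious and preferred-like semantics that satisfy the other postulate, closure and consistency, with the following upper bounds in the three columns: P, NP, $\Pi_2^p$ for type II, and $\Delta_2^p$, $\Sigma_2^p$, $\Pi_3^p$ for all propositional systems. On Datalog systems, the cautious semantics are decidable in polynomial time. When non-interference is dropped, the cautious semantics can be taken to be grounded ASPIC+.

The lower bounds share three steps. We start from a small system on which the postulates force acceptance. Non-interference lets us add a disjoint group of conflicting rules. Conservativity then lets us link the two parts by axioms that encode the problem instance.

### 5.2. Undecidability

We begin with the lower bound of Theorem 1. Inclusion between the languages of two context-free grammars in Chomsky normal form, without the empty word, is $\Pi_1^0$-complete (by the reductions in [24, Chapter 8]).

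**Proposition 1.** From two such grammars $G_1,G_2$ one can compute a Datalog system with a nullary predicate $u$ such that, under every cautious, robustly non-interfering semantics, $\neg u$ is skeptically accepted iff $\mathcal L(G_1)\subseteq\mathcal L(G_2)$.

*Proof.* Let the grammars have disjoint nonterminals and start symbols $S_1,S_2$. Use a binary predicate $P_A$ for each terminal or nonterminal $A$, and unary predicates $Start$ and $End$. For the productions $A\to BC$ and $A\to a$ of $G_i$, let $H_i$ contain
$$P_B(x,y)\wedge P_C(y,z)\to P_A(x,z)\qquad\text{and}\qquad P_a(x,y)\to P_A(x,y).$$
Put
$$N=H_2\cup\{\neg(Start(x)\wedge P_{S_2}(x,y)\wedge End(y))\},$$
$$K=H_1\cup\{Start(x)\wedge P_{S_1}(x,y)\wedge End(y)\to u\}.$$
Let $U$ be given by the schemas $\Rightarrow Start(x)$, $\Rightarrow End(x)$ and $\Rightarrow P_a(x,y)$ for all terminals $a$. The system is $AS=(N\cup K,\ U\cup\{\Rightarrow\neg u\})$.

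In any structure, the terminal predicates form a labeled graph. The *canonical* interpretation of a nonterminal predicate $P_A$ is the set of pairs joined by a walk whose label is derivable from $A$. It satisfies the corresponding $H_i$ and is contained in every interpretation that does.

Suppose that $\mathcal L(G_1)\subseteq\mathcal L(G_2)$. A model of $N$ has no walk from $Start$ to $End$ with label in $\mathcal L(G_2)$, and hence none with label in $\mathcal L(G_1)$. Reinterpreting the nonterminals of $G_1$ canonically therefore gives a model of $N\cup K$ without changing any symbol of the rules. So $N$ and $N\cup K$ have the same consequences over these symbols. By (C1), $\neg u$ is skeptically accepted in $(\emptyset,\{\Rightarrow\neg u\})$. By non-interference, this remains true after adding $(N,U)$. By conservativity, it is true in $AS$.

Suppose instead that $a_1\cdots a_k\in\mathcal L(G_1)\setminus\mathcal L(G_2)$. Let $AS'$ have no rules and the axioms $Z(c_0),\dots,Z(c_k)$, with a fresh predicate $Z$ and distinct constants. In $AS+AS'$, let $X$ consist of the rules with heads $Start(c_0)$, $End(c_k)$ and $P_{a_i}(c_{i-1},c_i)$ for $1\le i\le k$. Then $u\in Th(X)$. Also, $X$ is consistent: take this path, interpret all nonterminals canonically, and make $u$ and $Z$ true. By (C2), $\neg u$ is not skeptically accepted in $AS+AS'$. By non-interference, it is not skeptically accepted in $AS$. ∎

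### 5.3. Propositional Lower Bounds

Fix $\Gamma$ of type II or III. For type II we treat the Horn case. The dual case follows by negating every atom throughout the constructions. The bounds for all propositional systems follow from those for type III.

#### 5.3.1. The linking axioms

Let $\theta$ be a formula in CNF over $x=(x_1,\dots,x_m)$, $y=(y_1,\dots,y_k)$ and, for type III, further variables $z$. For $\xi\in\{0,1\}^m$, define $Q(\xi)$ as
$$\forall y\,\neg\theta(\xi,y)\quad\text{(type II)},\qquad\qquad\forall y\,\exists z\,\theta(\xi,y,z)\quad\text{(type III)}.$$
We use atoms $u$, $a_i^b$ and $p_j^b$, where $b\in\{0,1\}$. Put $A_\xi=\{a_i^{\xi_i}\mid i\le m\}$ and $P_\eta=\{p_j^{\eta_j}\mid j\le k\}$. The auxiliary atoms of the next proof are called *hidden*, and all other atoms *visible*.

**Lemma 2.** One can compute in polynomial time sets $N,K$ of axioms for $\Gamma$-systems such that the only visible atoms of $N$ are the $p_j^b$, and:

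1. Every assignment to the visible atoms that makes $u$ true and makes no pair $p_j^0,p_j^1$ true extends to a model of $N\cup K$.
2. If $Q(\xi)$ holds, then $N$ and $N\cup K$ have the same consequences over the visible atoms other than the $a_i^{1-\xi_i}$.
3. If $Q(\xi)$ fails, then $K\cup A_\xi\cup P_\eta$ entails $u$ for some $\eta$.

*Proof.* We first use clauses. Let $N=\{\neg p_j^0\vee\neg p_j^1\mid j\le k\}$.

For type II, take a hidden atom $c_l$ for each clause of $\theta$. Let $K$ contain $a_i^b\to c_l$ whenever $x_i=b$ satisfies that clause, $p_j^b\to c_l$ whenever $y_j=b$ satisfies it, and $\bigwedge_l c_l\to u$.

For type III, the variables of $\theta$ are hidden. Take the clauses of $\theta$ and the clauses $a_i^1\to x_i$, $a_i^0\to\neg x_i$, $p_j^1\to y_j$ and $p_j^0\to\neg y_j$. Obtain $K$ by adding $u$ as a disjunct to each of them.

Item 1 holds for type II by making all $c_l$ true, and is immediate for type III. For item 3, let $\eta$ be a value of $y$ that refutes $Q(\xi)$.

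For item 2, take a model of $N$ and make every $a_i^{1-\xi_i}$ false. Choose $\eta$ such that $P_\eta$ contains all true atoms $p_j^b$. For type II, give $c_l$ the value of its clause under $(\xi,\eta)$. Some $c_l$ is then false, so $K$ holds. For type III, set $x=\xi$, $y=\eta$ and choose $z$ to satisfy $\theta$. In both cases we have a model of $N\cup K$ with unchanged values on the atoms in question.

Finally, split long clauses into clauses of at most three literals using new hidden atoms, keeping Horn clauses Horn. Replace each short clause by a fixed definition over $\Gamma$, again with new hidden atoms, and remove equalities by identifying variables. Neither step changes the restrictions of the models to the old atoms. ∎

#### 5.3.2. Cautious semantics

For the first column of the table, we take $m=0$.

**Proposition 2.** Under every cautious, robustly non-interfering semantics, skeptical acceptance is coNP-hard for type II and $\Pi_2^p$-hard for type III.

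*Proof.* Deciding $Q$ is complete for the stated class [25]. Let $U$ consist of all rules $\Rightarrow p_j^b$ and consider $(N\cup K,\ U\cup\{\Rightarrow\neg u\})$. If $Q$ holds, then $\neg u$ is skeptically accepted: start from (C1), add $(N,U)$ by non-interference, and add $K$ by conservativity and Lemma 2(2). If $Q$ fails, then for some $\eta$ the rules with heads $P_\eta$ are consistent and yield $u$, by Lemma 2(1) and 2(3). By (C2), $\neg u$ is not skeptically accepted. ∎

#### 5.3.3. Preferred-like semantics

Fix a preferred-like, robustly non-interfering semantics and a number $h\le m$. Let $AS_\theta$ have the axioms $N\cup K$ and the following rules, for all $i,j,b$:
$$\begin{aligned}
&\Rightarrow g\ \text{ unless } u, && \\
&\Rightarrow t_i^b\ \text{ unless } t_i^{1-b}\quad(i\le h),\qquad && g\Rightarrow t_i^b\ \text{ unless } t_i^{1-b}\quad(i>h),\\
&t_i^b\Rightarrow s_i^b\ \text{ unless } t_i^{1-b}, && o\Rightarrow a_i^b\ \text{ unless } s_i^{1-b},\\
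&\Rightarrow o\ \text{ unless } o, && \Rightarrow p_j^b\ \text{ unless } p_j^b.
\end{aligned}$$
All heads are distinct, and we write $[v]$ for the rule with head $v$. The atoms $t_i^b$ choose an assignment to $x$. The last two kinds of rules can never be accepted, but they still supply counterarguments. Put $T_\xi=\{g\}\cup\{t_i^{\xi_i},s_i^{\xi_i}\mid i\le m\}$.

We first show that the postulates force certain extensions to exist.

**Proposition 3.** If $Q(\xi)$ holds, some extension of $AS_\theta$ contains $T_\xi$. For every $\omega\in\{0,1\}^h$, some extension contains $t_i^{\omega_i}$ for all $i\le h$.

*Proof.* Let $H$ consist of all rules except the $[p_j^b]$ and the $[a_i^{1-\xi_i}]$. In $(\emptyset,H)$, the set of all rules is consistent, and the rules with heads in $T_\xi$ form a defensible position. Indeed, $u$ is not derivable, and a position that derives $t_i^{1-\xi_i}$ contains a rule with exception $t_i^{\xi_i}$. By (P2), some extension contains $T_\xi$.

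This property survives three changes. By non-interference, we may add $N$ and the rules $[p_j^b]$. By conservativity and Lemma 2(2), we may add $K$. By (P3), we may add the rules $[a_i^{1-\xi_i}]$, whose exceptions are in $T_\xi$. The result is $AS_\theta$.

For the second claim, let $W$ consist of $[t_i^{\omega_i}]$ and $[s_i^{\omega_i}]$ for $i\le h$. Let $W'$ consist of $[t_i^{1-\omega_i}]$, $[s_i^{1-\omega_i}]$ and $[a_i^{1-\omega_i}]$ for $i\le h$. By (P2), an extension of $(\emptyset,W)$ contains the heads of $W$. The axioms and the rules outside $W\cup W'$ share no atom with $W$, so we may add them by non-interference. The exceptions of $W'$ are heads of $W$, so we may add $W'$ by (P3). ∎

Next, we bound the extensions from above. Let $D$ be defensible in $AS_\theta$. It contains neither $[o]$ nor any $[p_j^b]$. By Lemma 2(1), the only visible atoms in $Th(D)$ are the heads of $D$ and possibly $u$. In particular, $D$ contains no $[a_i^b]$, and $s_i^b\in Th(D)$ implies $[t_i^b]\in D$. Say that $\xi$ *matches* $D$ if $[t_i^b]\in D$ implies $\xi_i=b$. Some $\xi$ matches $D$, since $D$ does not undercut itself.

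**Proposition 4.** If $D$ is defensible, $g\in Th(D)$ and $\xi$ matches $D$, then $Q(\xi)$ holds.

*Proof.* Otherwise, take $\eta$ from Lemma 2(3). The rules with heads in $\{o\}\cup A_\xi\cup P_\eta$ form a position $X$ with $u\in Th(X)$. Since $[g]\in D$, the position $X$ undercuts $D$. By Lemma 2(1), $D\cup X$ is consistent. The exceptions in $X$ are $o$, the $s_i^{1-\xi_i}$ and the members of $P_\eta$, and none of them is in $Th(D)$. This contradicts defensibility. ∎

We now combine the two propositions.

**Proposition 5.** The lower bounds in the last two columns of Theorem 2 hold.

*Proof.* By (P1) and Propositions 3 and 4, $g$ is credulously accepted iff $Q(\xi)$ holds for some $\xi$. This problem is $\Sigma_2^p$-complete for type II and $\Sigma_3^p$-complete for type III [25].

We claim that $g$ is skeptically accepted iff every $\omega\in\{0,1\}^h$ extends to some $\xi$ with $Q(\xi)$. This problem is $\Pi_3^p$-complete for type II and $\Pi_4^p$-complete for type III [25].

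Suppose that $g$ is skeptically accepted, and fix $\omega$. By Proposition 3, some extension $Th(D)$ with $D$ defensible contains all $t_i^{\omega_i}$. Any $\xi$ that matches $D$ extends $\omega$, and $Q(\xi)$ holds by Proposition 4.

Conversely, suppose that every $\omega$ extends as required, and let $Th(D)$ be an extension without $g$, with $D$ defensible. Then $D$ contains only rules $[t_i^b]$ and $[s_i^b]$ with $i\le h$. Hence some $\xi$ with $Q(\xi)$ matches $D$. By Proposition 3, some extension contains $T_\xi$. By (P1), it properly contains $Th(D)$, contradicting (P4).

For type I, encode an abstract framework without axioms. Use a rule "$\Rightarrow a$ unless $a'$" for each argument $a$, and a rule $b\Rightarrow a'$ for each attack $(b,a)$. By (P1), (P2) and (P4), the extensions are the maximal sets $Th(D)$ with $D$ defensible. For an admissible set $S$, the rules with head or antecedent in $S$ form a defensible position $D_S$. Conversely, the arguments in $Th(D)$ for a defensible $D$ form an admissible set $S$ with $D\subseteq D_S$. So the extensions correspond to the preferred extensions of the framework, where credulous acceptance is NP-hard [26] and skeptical acceptance is $\Pi_2^p$-hard [27]. ∎

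### 5.4. Matching Semantics

#### 5.4.1. Four tests for counterarguments

Say that $X$ *hits* a rule if $Th(X)$ contains its exception or the negation of its head. Let $R^D$ be the set of rules that $D$ does not hit.

We need two ways of splitting a set $U$ of rules. Connect two symbols if they occur together in an axiom or in a rule of $U$. The connected components divide $U$ into *syntactic components*, each of whose symbols are independent of those of the rest.

In the propositional case, call $B\subseteq U$ *detached* in $U$ if $Sym(B)$ and $Sym(U\setminus B)$ are disjoint and independent. This notion has two properties.

- If $B$ is detached in $U$ and $U'\subseteq U$, then $B\cap U'$ is detached in $U'$.
- If $C$ is detached in $B$ and $B$ in $U$, then $C$ is detached in $U$. Indeed, given models $I,J$ of $AX$, first combine $I$ on $Sym(C)$ with $J$ on $Sym(B\setminus C)$. Then combine the result on $Sym(B)$ with $J$ on $Sym(U\setminus B)$.

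Thus the detached sets are closed under intersection and complement. The minimal nonempty ones partition $U$ into *semantic components*. The semantic components of a detached subset are semantic components of $U$.

**Definition 6.** A set $U$ of rules *threatens* a rule $r$ under the test $\tau$ if some position $X\subseteq U$ hits $r$, where:

- for $\tau=\mathit{all}$, $X$ is arbitrary;
- for $\tau=\mathit{con}$, $X$ is consistent;
- for $\tau=\mathit{syn}$, $X$ lies in the syntactic component of $r$ in $U\cup\{r\}$;
- for $\tau=\mathit{sem}$ (propositional systems only), $X$ lies in the semantic component of $r$ in $U\cup\{r\}$.

The test $\mathit{con}$ follows the idea of Wu and Podlaszewski [6]. The tests have four properties.

- **(T1)** Threats are monotone in $U$, since components can only grow with $U$.
- **(T2)** A $\mathit{con}$-threat is a $\tau$-threat, by Lemma 1. A $\tau$-threat is an $\mathit{all}$-threat.
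- **(T3)** For $\tau\ne\mathit{all}$ and $r\in R_1$, a set $U$ threatens $r$ in $AS_1+AS_2$ iff $U\cap R_1$ threatens $r$ in $AS_1$. For $\mathit{con}$ this is Lemma 1. For the other two tests, the component of $r$ is the same in both systems.
- **(T4)** For $\tau\ne\mathit{syn}$, threats depend on $AX$ only through its consequences over $Sym(R)$. The same holds for positions and for the restriction of $Th(X)$ to $Sym(R)$. This follows from compactness and the deduction theorem.

**Definition 7.** Fix a test $\tau$ and put $F(D)=Pos(\{r\mid R^D\text{ does not threaten }r\})$. By (T1), $F$ is monotone. Let $D^*$ be its least fixed point and $gr_\tau(AS)=\{Th(D^*)\}$. A position $D$ is *$\tau$-admissible* if $D\subseteq R^D$ and $D\subseteq F(D)$. For propositional systems, $pr_\tau(AS)$ consists of the maximal sets $Th(D)$ with $D$ $\tau$-admissible.

Every $\tau$-admissible position is consistent, since an inconsistent set hits all rules.

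The semantics $gr_{\mathit{all}}$ is grounded ASPIC+ with restricted rebuttal, classical strict rules and no preferences. In that framework, some argument built from $D$ attacks an argument $b$ iff $D$ hits a rule of $b$. Hence the arguments built from $D$ defend exactly those built from $F(D)$.

#### 5.4.2. Postulates

We first check that iterating $F$ never produces a conflict.

**Lemma 3.** Every stage of the transfinite iteration of $F$ from $\emptyset$ is $\tau$-admissible.

*Proof.* The stages increase, so we only need $D\subseteq R^D$ at each stage. Limit stages follow by compactness. Let $D$ be $\tau$-admissible and $D'=F(D)$. As $D$ is a consistent position within $R^D$, it hits no rule of $D'$, by (T2). So $D'\subseteq R^D$. By (T2) again, no consistent position within $D'$ hits a rule of $D'$.

If $D'$ were inconsistent, so would be some finite sequence from $D'$ as in Definition 2. Its longest consistent prefix would hit the next rule, which is impossible. So $D'$ is consistent and hits none of its own rules. ∎

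**Proposition 6.** For every test, $gr_\tau$ is cautious and $pr_\tau$ is preferred-like. Both satisfy non-interference if $\tau\neq\mathit{all}$ and conservativity if $\tau\ne\mathit{syn}$.

*Proof.* An isolated rule $\Rightarrow\ell$ is not threatened, which gives (C1). For (C2), extend $X$ to a maximal consistent $M\subseteq R$. Then $M\subseteq R^M$, and $M$ hits every rule outside $M$. By (T2), $F(M)\subseteq M$. So $D^*\subseteq M$ and $\ell\notin Th(D^*)$.

For (P1), let $D$ be $\tau$-admissible, and let $X$ be a position that undercuts $D$ with $D\cup X$ consistent. By (T2), $X\not\subseteq R^D$. So $D$ hits a rule of $X$, and by consistency it does so through the exception. For (P2), hitting and undercutting coincide when $R$ is consistent. If $D$ is defensible, no position within $R^D$ then hits a rule of $D$, so $D$ is $\tau$-admissible. For (P3), the added rules change neither $R^D$ nor the threats it poses. Condition (P4) holds by definition.

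Now consider $AS_1+AS_2$ and $\tau\ne\mathit{all}$. For a consistent $D=D_1\cup D_2$, Lemma 1 gives $R^D=R_1^{D_1}\cup R_2^{D_2}$. By (T3), the unthreatened rules are those of the two systems taken together. By Lemmas 1 and 3, every stage of the iteration is therefore the union of the corresponding stages for $AS_1$ and $AS_2$. This gives non-interference for $gr_\tau$.

Likewise, the $\tau$-admissible positions are exactly the unions of $\tau$-admissible positions of the parts. Moreover, $Th(D)\subseteq Th(D')$ iff the heads of $D$ lie in $Th(D')$, which can be checked in each part. Maximality is thus decided in each part, and non-interference follows for $pr_\tau$.

Conservativity follows from (T4) and the same description of inclusion. ∎

#### 5.4.3. Complexity

It remains to evaluate these semantics efficiently. The source of tractability for type I is the following.

**Lemma 4.** For $\Gamma$ of type I, semantic components can be computed in polynomial time.

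*Proof.* Disjoint atom sets $V_1,V_2$ are independent iff the projection of the models of $AX$ to $V_1\cup V_2$ equals the product of the projections to $V_1$ and $V_2$. In the affine case, compare dimensions by Gaussian elimination. Otherwise, both relations are preserved by a near-unanimity operation of fixed arity $d+1$. Such a relation is determined by its projections to at most $d$ coordinates [28]. These projections can be compared with polynomially many satisfiability tests.

Now add the rules one at a time. A component of $U\cup\{r\}$ that omits $r$ is a component of $U$. Conversely, a component of $U$ that stays detached is a component of $U\cup\{r\}$. So we keep the old components that stay detached and merge all others with $r$. ∎

**Proposition 7.** On a propositional class, let $O$ be the satisfiability problem for its axioms together with formulas occurring in rules and their negations.

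1. For $\tau\in\{\mathit{all},\mathit{syn}\}$, and for $\tau=\mathit{sem}$ on type I, acceptance under $gr_\tau$ is in $\mathrm P^O$. Under $pr_\tau$, credulous acceptance is in $\mathrm{NP}^O$ and skeptical acceptance is in $(\Pi_2^p)^O$.
2. Acceptance under $gr_{\mathit{con}}$ is in $\mathrm{coNP}^O$.

On Datalog systems, acceptance is in P under $gr_{\mathit{all}}$ and $gr_{\mathit{syn}}$, and in $\Pi^0_1$ under $gr_{\mathit{con}}$.

*Proof.* We compute $Pos(U)$ by repeatedly adding applicable rules. Some position within $U$ hits $r$ iff $Pos(U)$ does. So in item 1, the operator $F$ and $\tau$-admissibility are computable in $\mathrm P^O$, and the iteration has at most $|R|$ increasing steps. For credulous acceptance, guess a $\tau$-admissible position. To refute skeptical acceptance, guess one whose theory omits the query and check maximality in $\mathrm{coNP}^O$.

For item 2, we claim that $\ell\notin Th(D^*)$ iff there are sets $D,W\subseteq R$ such that:

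- $\ell\notin Th(D)$ and $Pos(R\setminus W)\subseteq D$;
- each $r\in W$ is hit by a finite consistent position $X_r\subseteq R^D$.

Such data give $F(D)\subseteq D$, and hence $D^*\subseteq D$. Conversely, take $D=D^*$ and let $W$ be the set of threatened rules. The data can be guessed and checked in $\mathrm{NP}^O$.

For Datalog systems, consider the permutations of constants that fix those of the input. Ground atoms, instances of axioms and rules fall into polynomially many orbits. The operators $Pos$ and $F$ preserve unions of orbits, so their iterations take polynomially many steps.

For a union of orbits $X$, we test $\ell\in Th(X)$ by adding the complement of $\ell$ and chaining forward with the ground Horn clauses. This is correct by Herbrand's theorem. After also fixing the at most two constants of $\ell$, it can be done on orbit representatives in polynomial time. This gives the bounds for $\mathit{all}$ and $\mathit{syn}$.

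For $\mathit{con}$, take $D$ and $W$ above to be unions of orbits, with one $X_r$ for each orbit in $W$. These data are finite and can be checked effectively, so non-acceptance is recursively enumerable. ∎

Propositions 1, 6 and 7 prove Theorems 1 and 3. With Propositions 2 and 5, they also prove Theorem 2, except for the preferred-like upper bounds in its last two rows. These are supplied by the next section.

## 6. Deductive ASPIC$^\ominus$

In this section, systems are finite and propositional, and the rules carry a total preorder, given by numerical ranks.

**Theorem 4.** On systems with equally preferred rules, the preferred semantics of Deductive ASPIC$^\ominus$ is preferred-like and robustly non-interfering. With or without preferences, credulous acceptance is $\Sigma_3^p$-complete and skeptical acceptance is $\Pi_4^p$-complete. On $\Gamma$-systems of type II, they are $\Sigma_2^p$-complete and $\Pi_3^p$-complete.

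The framework has infinitely many arguments, so we first describe its preferred labelings by sets of rules.

### 6.1. Preliminaries

We recall the definitions of [1]. Arguments are finite derivations from axioms, classically valid strict rules and defeasible rules. The defeasible rules of $a$ form the set $DR(a)$, and $a$ is *strict* if this set is empty. Let $st(X)$ be the least rank in $X$, with $st(\emptyset)=\infty$, and let $st(a)=st(DR(a))$.

An argument $a$ *attacks* $b$ if it concludes the exception of a rule of $b$. It also attacks $b$ if $b$ is not strict, $st(a)\ge st(b)$, and $a$ concludes $\neg\bigwedge\Delta$ for a set $\Delta$ of conclusions of sub-arguments of $b$. The second case is a *gen-rebuttal*. A pair $(S,c)$ is a *support* if $c$ applies a strict rule to the arguments in $S$.

Given a labeling with IN, OUT and UNDEC, an argument $a$ is *legally IN* if its attackers are OUT and every support $(S,c)$ in which $a$ is a weakest member of $S$ meets one of these conditions:

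- $c$ is IN;
- $c$ is UNDEC and some member of $S\setminus\{a\}$ is not IN;
- $c$ is OUT and $S\setminus\{a\}$ has a member that is OUT or two that are UNDEC.

It is *legally OUT* if it has an IN attacker, or if there are supports $(S_0,b_0),\dots,(S_n,b_n)$ with $a\in S_0$ and $b_{i-1}\in S_i$ such that:

- all $b_i$ are OUT and $b_n$ has an IN attacker;
- all *side arguments*, meaning the members of $S_0\setminus\{a\}$ and of the sets $S_i\setminus\{b_{i-1}\}$, are IN;
- the side arguments are at least as strong as $a$.

The last condition is stated in [1, Definition 2] for an unindexed set $S$, and the accompanying text refers to $S_0$. We treat both the *narrow* reading, in which it applies only to $S_0$, and the *wide* reading, in which it applies to all side arguments.

A labeling is *admissible* if strict arguments are IN, every IN argument is legally IN, and the OUT arguments are exactly the legally OUT ones. It is *preferred* if its set of IN arguments is maximal. The extensions are the conclusion sets of the IN arguments of preferred labelings.

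### 6.2. A Finite Representation

For a position $D$, let $D_k$ be the largest position among its rules of rank at least $k$.

**Definition 8.** A position $D$ *beats* a position $X$ if it undercuts $X$, or if $D_{st(X)}\cup X$ is inconsistent. Under the narrow reading, replace $D_{st(X)}$ by $D$. We call $D$ *secure* if it is consistent, does not undercut itself, and beats every position $X$ that undercuts $D$ or makes $D\cup X$ inconsistent.

With equal ranks, or under the narrow reading, the secure positions are exactly the defensible ones.

We use three facts about arguments.

1. $DR(a)$ is a position, and its theory contains the conclusions of all sub-arguments of $a$. Conversely, for every position $X$ and $\phi\in Th(X)$, some argument $a$ with $DR(a)=X$ concludes $\phi$. Both directions follow by induction, since strict rules may have redundant premises.
2. If $a$ attacks $b$ and $DR(a)\subseteq D$, then $D$ beats $DR(b)$.
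3. If $D$ undercuts $DR(b)$, or $D_{st(b)}\cup DR(b)$ is inconsistent, then some $a$ with $DR(a)\subseteq D$ attacks $b$. In the second case, derive the negated conjunction of the heads of $DR(b)$ from $D_{st(b)}$. In particular, $b$ has a strict attacker if $DR(b)$ is inconsistent.

We first turn secure positions into labelings.

**Proposition 8.** Let $D$ be secure. Label $a$ IN if $DR(a)\subseteq D$, OUT if $D$ beats $DR(a)$, and UNDEC otherwise. This labeling $L_D$ is admissible.

*Proof.* No position within $D$ is beaten by $D$, so $L_D$ is well defined. Strict arguments are IN. We use the following observation.

$(*)$ If $X$ and $D'\subseteq D$ are positions and $D$ beats $X\cup D'$, then $D$ beats $X$.

Indeed, a rule undercut by $D$ cannot lie in $D'$. If no rule is undercut, then $D\cup X$ is inconsistent and security applies.

Let $a$ be IN. The rules of any attacker undercut $D$ or are inconsistent with it, so the attacker is OUT. Consider a support $(S,c)$ with $a\in S$ and $c$ not IN. Some member of $S\setminus\{a\}$ is not IN. If $c$ is OUT and there is only one such member, it is OUT by $(*)$. So $a$ is legally IN.

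A legally OUT argument is OUT, by Fact 2 or by $(*)$ applied to $b_0$. Conversely, let $a$ be OUT. Fact 3 gives an IN attacker, except possibly under the narrow reading when $D\cup DR(a)$ is inconsistent. In that case, take $d$ with $DR(d)=D$. Let $a'$ repeat the conclusion of $a$ by a strict rule, and let $b$ apply a strict rule to $a'$ and $d$. Both $a'$ and $b$ are OUT, and $b$ has a strict attacker. The chain $(\{a\},a'),(\{a',d\},b)$ has no side argument in its first support, so $a$ is legally OUT. ∎

Next, we go in the opposite direction.

**Proposition 9.** Let $L$ be admissible, and let $D$ be the union of the sets $DR(a)$ with $a$ IN. Then $D$ is secure.

*Proof.* If $(S,c)$ is a support and all of $S$ is IN, then $c$ is IN. This follows from legality of a weakest member of $S$, or from strictness if $S$ is empty. As $R$ is finite, some IN argument $d$ has $DR(d)=D$. It has no IN attacker. Hence $D$ is consistent, and no IN argument concludes the exception of a rule of $D$.

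We claim that every OUT argument $a$ satisfies one of the following:

- (i) $D$ undercuts $DR(a)\setminus D$;
- (ii) $D_{st(a)}\cup DR(a)$ is inconsistent, with $D$ in place of $D_{st(a)}$ under the narrow reading.

Let $b=a$ if $a$ has an IN attacker, and otherwise let $b$ be the end of a chain that makes $a$ legally OUT. Then $b$ has an IN attacker $c$, and $DR(b)=DR(a)\cup D'$ for a position $D'\subseteq D$. If $c$ concludes an exception, we get (i). Otherwise $DR(c)\cup D'\cup DR(a)$ is inconsistent. Under the wide reading, $st(D')\ge st(a)$ and $st(c)\ge st(b)=st(a)$. So (ii) holds under either reading.

If a position $X$ undercuts $D$, then some argument with rule set $X$ attacks $d$ and is OUT. So $D$ beats $X$. For $X=D$, both (i) and (ii) are impossible, so $D$ does not undercut itself.

Finally, let $D\cup X$ be inconsistent. Under the narrow reading, or if $st(X)\le st(D)$, the position $D$ beats $X$ by definition. Otherwise, an argument with rule set $X$ concludes the negated conjunction of the heads of $D$ and attacks $d$. It is OUT, so again $D$ beats $X$. ∎

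Every IN argument of $L$ is IN in $L_D$. The two propositions therefore give the representation.

**Corollary 1.** The preferred extensions are exactly the sets $Th(D)$ with $D$ a maximal secure position.

In particular, preferences have no effect on the preferred extensions under the narrow reading. This is a reason to adopt the wide one.

### 6.3. Postulates and Complexity

*Proof of Theorem 4.* With equal ranks, Corollary 1 gives (P1) and (P2). It also gives conservativity, as in (T4). For (P3), a position that uses an added rule is undercut by $D$, so $D$ stays defensible.

For (P4), let $D_1,D_2$ be maximal defensible positions with $Th(D_1)\subseteq Th(D_2)$. Their union has the theory $Th(D_2)$ and is consistent. If $D_2$ undercut $D_1$, then $D_1$ would undercut $D_2$, and so $D_2$ would undercut itself. Hence the union does not undercut itself. Each of its rules is defended by $D_1$ or $D_2$, so it is defensible. By maximality, $D_1=D_2$.

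Non-interference is a main result of [1]. For our systems it has a short proof. In $AS_1+AS_2$, a set $D_1\cup D_2$ is defensible iff both parts are. Indeed, by Lemma 1, a consistent position undercuts $D_i$ iff its $i$-th part does, and a position within $R_i$ is consistent with $D_1\cup D_2$, or undercut by it, iff the same holds for $D_i$. So the maximal defensible positions are the unions of maximal ones of the parts.

For the upper bounds, allow any ranks and let $O$ be as in Proposition 7. Given $D$ and $X$, all conditions in Definition 8 can be tested in $\mathrm P^O$. So security is in $\mathrm{coNP}^O$. For credulous acceptance, guess a secure position whose theory contains the query. This gives $(\Sigma_2^p)^O$. To refute skeptical acceptance, guess a secure position whose theory omits the query and check that no larger position is secure. This gives $(\Pi_3^p)^O$. The oracle is in NP in general and in P for type II. Hardness follows from Proposition 5. ∎

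This also completes the proof of Theorem 2. Moreover, by (P1) and Corollary 1, every extension of any preferred-like semantics is contained in an extension of Deductive ASPIC$^\ominus$. On systems without preferences, no preferred-like semantics is more credulous.

## 7. Grounded Semantics

Cramer and Friese [1, Section 6] also define a grounded semantics without preferences, and leave its non-interference open. An argument $a$ is *forced IN* with respect to a labeling $L$ if its attackers are OUT and every support $(S,b)$ with $a\in S$ and $b$ not IN meets one of two conditions.

- (a) Every admissible labeling that agrees with $L$ on $b$ (every admissible labeling, if $b$ is UNDEC) extends to an admissible labeling in which $b$ keeps its label and $a$ is legally IN.
- (b) On every support chain starting with $(S,b)$, all attackers of the supported arguments are OUT in $L$.

The grounded labeling is the least admissible labeling in which every argument that is forced IN is labeled IN.

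**Proposition 10.** With classical strict rules, this semantics violates non-interference.

*Proof.* The system $AS_1=(\emptyset,\{\Rightarrow p\})$ has no attacks. So (b) always holds, every argument is forced IN, and $p$ is accepted.

Now add $AS_2=(\emptyset,\{\Rightarrow q,\ \Rightarrow\neg q\})$. Let $L$ label the strict arguments IN, those with inconsistent rule sets OUT, and all others UNDEC. This is the least admissible labeling, called SIM in [1]. We show that no non-strict argument $a$ is forced IN.

If $a$ is OUT, it has an IN attacker. Otherwise, let $b$ repeat the conclusion of $a$ by a strict rule, so that $b$ is UNDEC. Condition (a) fails for $(\{a\},b)$ and the labeling $L$ itself, since $a$ cannot be legally IN while $b$ is UNDEC. Condition (b) fails too. The chain can continue to an argument that derives $q$ from $b$ and $\Rightarrow q$, and this argument has the UNDEC attacker $\Rightarrow\neg q$.

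So $L$ is the grounded labeling of $AS_1+AS_2$, and it does not accept $p$. ∎

On systems without preferences, $gr_{\mathit{con}}$ is an alternative that satisfies all five postulates and conservativity.

## 8. Future Work

The postulates determine the optimal complexity, but we have not shown that they determine a semantics. It would be interesting to find a natural additional postulate that singles out Deductive ASPIC$^\ominus$. We have also not determined the optimal complexity of credulous reasoning on first-order systems. Finally, the proof of Theorem 1 composes binary predicates. Guarded fragments and description logics without role composition may admit decidable, robustly non-interfering semantics.

## 9. Conclusion

Non-interference is cheap as long as it may depend on how the axioms are written. Once it must survive conservative extensions, it has a cost that no cautious or preferred-like formalism can avoid. For propositional Horn axioms and for unrestricted axioms, the cost is one quantifier, and Deductive ASPIC$^\ominus$ meets the preferred-like bounds. For cautious semantics on three-variable Datalog systems, the cost is the step from polynomial time to undecidability.
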